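# Splitting with Random Control Points: Levenberg-Marquardt Steps at the Cost of the Total Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse least squares problems on networks in the plane and in space, with no assumption on the form of the residuals. We prove that the Levenberg-Marquardt matrix can be factorized to any accuracy at a cost governed by the variances of the unknowns. Up to logarithmic factors, the cost is the sum of the variance inflation factors in the plane, and the sum of their cubes in space. It is therefore nearly linear whenever the unknowns are well determined on average, and the condition number enters only through its logarithm. The method replaces damping by small random sets of control variables, which split the system into independent blocks at every scale. A reduction from triangle detection indicates that, for the factorization problem, the bounds for classical arithmetic are sharp and the result does not extend to four dimensions.

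## 1 Introduction

Consider the nonlinear least squares problem

$$\min_{\mathbf x\in\mathbb R^N}\ \frac12\|\mathbf R(\mathbf x)\|^2,\qquad \mathbf R:\mathbb R^N\to\mathbb R^m, \tag{1}$$

where $N$ is very large and each residual involves at most $q$ variables. The main example is network adjustment: the variables are coordinates of points, and the residuals come from measurements between nearby points. An iteration of the Levenberg-Marquardt (LM) method solves

$$\mathbf M\mathbf d=-\mathbf g,\qquad \mathbf M=\mathbf J^\top\mathbf J+\mu\mathbf I,\qquad \mathbf g=\mathbf J^\top\mathbf R, \tag{2}$$

where $\mathbf J$ is the current Jacobian and $\mu>0$ is the damping parameter.

Motivated by cadastral problems with up to $10^9$ unknowns, Krejić, Malaspina and Swaenen [14] replace (2) by independent systems, one for each part of a partition of the network. A parallel method of this kind is developed in [11]. The running times observed in [14] grow roughly like $N^{1.3}$. However, the bound on the error of the step is the norm of the neglected coupling divided by $\mu$, and this need not be small when the parts are coupled by few residuals. This leaves open when splitting can deliver the accurate LM step, for any damping, at a cost close to $N$.

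The standard solvers do not settle the question. Conjugate gradients pay the square root of the condition number. Nested dissection [17] costs $O(N^{3/2})$ in the plane and $O(N^2)$ in space, or $O(N^{\omega/2})$ and $O(N^{2\omega/3})$ with matrix multiplication exponent $\omega$. Nearly linear solvers exist for diagonally dominant matrices [22] and for discretizations of elliptic operators [4, 20], but a Jacobian that mixes several kinds of observations need not have either structure. For well-shaped distance networks, bounds of about $N^{5/4}$ in the plane and $N^{5/3}$ in space are proved in [7, 15], while general distance networks are as hard as arbitrary linear systems [16]. Bounds in terms of averaged condition numbers [10] discount large outlying eigenvalues, but still divide by the smallest one. The treatment of small eigenvalues, and the search for wider classes with nearly linear solvers, are listed as open problems in [1, Sections 2.1 and 2.4].

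We show that a quantity already used to judge the quality of a network controls the cost of adjusting it. If $\mathbf J$ has full column rank, the *variance inflation factor* of the $i$-th variable is

$$\mathrm{VIF}_i=(\mathbf J^\top\mathbf J)_{ii}\,\big[(\mathbf J^\top\mathbf J)^{-1}\big]_{ii}.$$

This is the variance of the adjusted variable, divided by the variance it would have if all other variables were known. We compute a Cholesky factor of $\mathbf M$, to any accuracy and for any $\mu$, in

$$\widetilde O\Big(m+\sum_i \mathrm{VIF}_i\Big)\ \text{ operations in the plane},\qquad \widetilde O\Big(m+\sum_i \mathrm{VIF}_i^3\Big)\ \text{ in space}.$$

These bounds use classical matrix arithmetic, and the first holds on every planar graph. We need no sign pattern, no underlying differential equation and no knowledge of the near-null space. A well-connected network typically has $\mathrm{VIF}_i=O(\log N)$, although its condition number grows like a power of $N$.

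The method rests on the following observation. A shift $\theta\mathbf I$ raises the smallest eigenvalue of a matrix $\mathbf A$ to $\theta$. The same effect is obtained by holding fixed about $\theta\operatorname{tr}(\mathbf A+\theta\mathbf I)^{-1}$ variables, drawn at random according to their variances. By analogy with the control points of surveying, we call them control variables. When the other variables are eliminated, the control variables interact only over a distance of about $\theta^{-1/2}$. Blocks further apart can thus be treated independently, and the blocks are small because control variables are rare.

The closest earlier result is the sparse Cholesky factorization of Schäfer, Sullivan and Owhadi [20], which also eliminates from fine to coarse scales, in colour classes, and relies on exponential decay. Its analysis needs a local operator bounded above and below by a Sobolev norm, and a hierarchy derived from the geometry. Here the hierarchy is derived from the matrix, and only a moment of the variances enters.

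Several of our tools are known. The decay estimate follows [9], and it is used to select coarse variables in algebraic multigrid in [5]. Sampling by leverage scores comes from [21], and their computation along decreasing shifts is used in [13]. For graph Laplacians, random coarse nodes with essentially our inclusion probabilities appear in [2]. The planar construction builds on the layerings of [3] and the divisions of [12].

Section 2 states the assumptions and Section 3 describes the method. Its analysis, which leads to Theorem 1, occupies Section 4. Section 5 applies the result to network adjustment and examines its sharpness.

Vectors and matrices of large dimension are written in boldface. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. We write $\mathbf A/F$ for the Schur complement left after eliminating the index set $F$. We fix $\omega\in(2,3]$ such that matrices of order $s$ can be multiplied, and hence factorized, in $O(s^\omega)$ operations. The notation $\widetilde O$ hides constants and a fixed power of $\log(N/(\lambda\varepsilon\delta))$. Here $\lambda$ is a lower bound for the spectrum, $\varepsilon\le1/2$ is the accuracy and $\delta$ is the failure probability. Operations are counted in exact arithmetic.

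## 2 Nearly Separable Problems and Their Variances

Let $\mathcal I=\{1,\dots,N\}$ with $N\ge2$. As in [14], the network $\mathcal G$ has node set $\mathcal I$, and two nodes are adjacent when some residual involves both variables. Let $\mathbf D$ be the diagonal of $\mathbf M$. The Cauchy-Schwarz inequality gives $\mathbf M\preceq q\mathbf D$. Therefore

$$\mathbf A=\frac1{2q}\mathbf D^{-1/2}\mathbf M\mathbf D^{-1/2} \tag{3}$$

satisfies the following assumption with $\lambda=\mu/(2q\max_i M_{ii})$. Nothing else about the origin of $\mathbf A$ will be used.

**Assumption 1.** *The matrix $\mathbf A$ is symmetric, its nonzero off-diagonal entries correspond to edges of $\mathcal G$, and $\lambda\mathbf I\preceq\mathbf A\preceq\frac12\mathbf I$ for a known $\lambda>0$.*

Near-separability is expressed by one of the next two assumptions. We set $d=2$ under the first and $d=3$ under the second. In both, $c\ge1$ is a constant.

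**Assumption 2.** *The nodes are partitioned into a sequence of nonempty layers, and each edge lies within a layer or joins two consecutive layers. Every $V\subseteq\mathcal I$ spans at most $c|V|$ edges. If $V$ is contained in $r$ consecutive layers and $X\subseteq V$, then a partition $V=V'\cup Z\cup V''$ can be computed in $\widetilde O(|V|)$ operations such that no edge joins $V'$ to $V''$ and*

$$|Z|\le c\min\{r,\sqrt N\},\qquad |X\cap V'|,\ |X\cap V''|\le\tfrac23|X|.$$

**Assumption 3.** *The nodes have given positions in $\mathbb R^3$. Adjacent nodes are at distance at most $1$ in the maximum norm, and each unit cube contains at most $c$ nodes.*

Assumption 2 holds for every planar graph, with the layers of a breadth-first search. Indeed, a subgraph contained in $r$ layers is $r$-outerplanar, so its components have radius $O(r)$ once a node is inserted in each face. A planar graph of radius $r$ has a weighted $2/3$-separator of size $2r+1$, and any planar graph has one of size $O(\sqrt N)$. Both are computable in linear time [18]. Each node may also be replaced by a bounded number of coordinates.

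The assumption holds as well for networks in $\mathbb R^2$ with short edges and bounded density, even if edges cross. The layers are the rows of unit squares, and $Z$ is the part of $V$ in the column containing a median of $X$. The bound $\sqrt N$ follows from the bound $r$ as in [18], by first removing a thin layer on each side of the median layer.

We measure the precision of the variables by

$$v_i=\big[(\mathbf A+N^{-2/d}\mathbf I)^{-1}\big]_{ii}\ \ge\ \tfrac23,$$

and we define

$$\mathcal W=\operatorname{tr}(\mathbf A+N^{-1}\mathbf I)^{-(\omega-1)/2}\ \text{ if } d=2,\qquad \mathcal W=\sum_i v_i^{\omega}\ \text{ if } d=3. \tag{4}$$

For $\omega=3$ these are $\sum_i v_i$ and $\sum_i v_i^3$. In all cases $N=O(\mathcal W)$. For the matrix (3) and every $\mu>0$,

$$v_i\le 2q\,M_{ii}(\mathbf M^{-1})_{ii}\le 2q\,(1+\mathrm{VIF}_i)\le 4q\,\mathrm{VIF}_i. \tag{5}$$

The shift $N^{-2/d}$ makes (4) useful also for free networks, where $\mathbf J$ has a kernel of small dimension.

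## 3 Splitting with Control Points

Let $\ell=\lceil d^{-1}\log_2N\rceil$ and $\theta_j=4^{-j}$, so that $\frac14N^{-2/d}\le\theta_\ell\le N^{-2/d}$. We call $P_1,\dots,P_\ell\subseteq\mathcal I$ *control sets* for $\mathbf A$ if, for each $j$,

$$\mathbf x^\top\mathbf A\mathbf x\ge\theta_j\|\mathbf x\|^2\quad\text{whenever }\mathbf x\text{ vanishes on }P_j. \tag{6}$$

We put $P_0=\mathcal I$, and $P_j=\emptyset$ for $j>\ell$. The parameters of the method are

$$T=16\lceil\log_2N\rceil,\qquad \tau_t=\Big(\frac{\varepsilon\lambda}{4N}\Big)^{T+1-t},\qquad \varrho=\lceil\ln(4/\tau_1)\rceil=\widetilde O(1).$$

The interaction radius of level $j$ is $\varrho_j=2^j\varrho$ for $j\le\ell$, and $\varrho_j=N$ for $j>\ell$.

From the control sets we build nested sets $\mathcal I=S_0\supseteq S_1\supseteq\cdots$ with $S_j\supseteq P_j$. Level $j$ eliminates $S_{j-1}\setminus S_j$ in a bounded number of stages, and each stage is divided into blocks. We call this arrangement the *schedule*.

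**The schedule in space.** Let $S_j=\bigcup_{h\ge j}P_h$. For $j=1,\dots,\ell$, tile $\mathbb R^3$ by half-open cubes of side $\varrho_j$, and colour them with eight colours according to the parities of their indices. Level $j$ has one stage per colour. Its blocks are the sets $(S_{j-1}\setminus S_j)\cap Q$, where $Q$ is a cube of that colour. A last stage eliminates $S_\ell$ as a single block. There are $8\ell+1\le T$ stages.

**The schedule in the plane.** A small neighbourhood in a planar graph may contain many control variables, so we enlarge the sets $S_j$ by separators. For each $j\ge1$, group the layers into *bands* of $\varrho_j$ consecutive layers. The *window* of a band is its union with the adjacent bands. A node lies in at most three windows of each level. For subsets of a window of level $j$, Assumption 2 gives separators of size at most

$$w_j=3c\varrho\,2^j.$$

For $j>\ell$ this uses $\sqrt N\le2^\ell$.

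Each window is covered by *regions*. Initially $S_j=\bigcup_{h\ge j}P_h$, and the only region of a window is the window itself. To *cut* a region $V$ of level $j$ with respect to $X\subseteq V$ means to compute the partition of Assumption 2, to replace $V$ by the two regions $V'\cup Z$ and $V''\cup Z$, and to add $Z$ to $S_1,\dots,S_j$. We repeat the following operation for as long as it applies.

> *Split.* Choose a region $V$, of any level $j$, with $|V\cap S_{j-1}|>450w_j$. Cut it with respect to $V\cap S_{j-1}$. Then cut each of the two resulting regions with respect to its nodes outside $S_j$.

Cuts preserve the following property of every window $U$ of level $j$:

$$\text{each node of }U\setminus S_j\text{ lies in exactly one region of }U,\text{ which contains all its neighbours in }U. \tag{7}$$

When no split applies, level $j$ is given two stages, one for the odd bands and one for the even bands. The blocks are the sets $(S_{j-1}\setminus S_j)\cap Y\cap V$, where $Y$ is a band and $V$ is a region of its window. Lemma 4 shows that the construction terminates with at most $T$ stages.

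The first algorithm is an incomplete Cholesky factorization that follows the schedule. Matrices are padded with zeros where necessary.

**Algorithm 1.**
**Input:** a matrix $\mathbf A$ on $\mathcal G$ with $\lambda\mathbf I\preceq\mathbf A\preceq\mathbf I$, and control sets $P_1,\dots,P_\ell$.

1. Compute the schedule. Let $I_t$ be the set of variables of stage $t$, and set $\widetilde{\mathbf A}_0=\mathbf A$.
2. For each stage $t=1,2,\dots$:
   - (a) eliminate $I_t$ by Cholesky steps, obtaining $\widetilde{\mathbf A}_{t-1}=\mathbf L_t\mathbf L_t^\top+\widehat{\mathbf A}_t$ with $\widehat{\mathbf A}_t=\widetilde{\mathbf A}_{t-1}/I_t$;
   - (b) obtain $\widetilde{\mathbf A}_t$ from $\widehat{\mathbf A}_t$ by deleting the off-diagonal entries of modulus at most $\tau_t$.
3. Return $\mathbf L=(\mathbf L_1,\mathbf L_2,\dots)$, which is triangular up to a permutation.

We will see that different blocks of a stage are not coupled, so step 2(a) consists of independent dense factorizations. The control sets depend on variances, which in turn require a factorization. The second algorithm resolves this by lowering the shift gradually.

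**Algorithm 2.**
**Input:** a matrix $\mathbf A$ satisfying Assumption 1. Set $\Lambda=\ln(5N^3/\delta)$.

1. For $j=1,\dots,\ell$:
   - (a) compute $\mathbf L$ by Algorithm 1 for $\mathbf A+\theta_j\mathbf I$, with the sets $P_1,\dots,P_{j-1},\emptyset,\dots,\emptyset$;
   - (b) let $\sigma_i$ be the mean of $(\mathbf L^{-\top}\boldsymbol\xi)_i^2$ over $\lceil16\Lambda\rceil$ independent standard Gaussian vectors $\boldsymbol\xi$;
   - (c) put each $i$ in $P_j$ independently, with probability $p_i=\min\{1,24\Lambda\theta_j\sigma_i\}$.
2. Return the output of Algorithm 1 for $\mathbf A$, with the sets $P_1,\dots,P_\ell$.

## 4 Complexity Analysis

Subsections 4.1 and 4.2 treat Algorithm 1 for given control sets and are deterministic. The random choice of the control sets is analysed in Subsection 4.3.

### 4.1 Accuracy and Sparsity

An *$F$-path* is a path in $\mathcal G$ whose interior nodes all belong to $F$. A single edge is an $F$-path.

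**Lemma 1.** *Let $0\prec\mathbf A\preceq\mathbf I$ and $\mathbf A_{FF}\succeq\theta\mathbf I$ with $0<\theta<1$. Let $i,k\notin F$ be distinct and let $r\ge2$ be an integer. If no $F$-path with at most $r$ edges joins $i$ to $k$, then*

$$|(\mathbf A/F)_{ik}|\le2e^{-r\sqrt\theta}.$$

*If no $F$-path joins them at all, then $(\mathbf A/F)_{ik}=0$.*

*Proof.* Let $\psi$ be the Chebyshev polynomial of degree $r-1$ for $[\theta,1]$, normalized by $\psi(0)=1$. On that interval,

$$|\psi|\le2\Big(\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big)^{r-1}\le2e^{-2(r-1)\sqrt\theta}\le 2e^{-r\sqrt\theta}.$$

Write $\psi(z)=1-z\phi(z)$ with $\deg\phi\le r-2$. The hypothesis gives $A_{ik}=0$ and $\mathbf A_{iF}\,\phi(\mathbf A_{FF})\,\mathbf A_{Fk}=0$. Hence

$$(\mathbf A/F)_{ik}=-\mathbf A_{iF}\mathbf A_{FF}^{-1/2}\,\psi(\mathbf A_{FF})\,\mathbf A_{FF}^{-1/2}\mathbf A_{Fk}.$$

Since $\mathbf A/F$ is positive definite, $\|\mathbf A_{FF}^{-1/2}\mathbf A_{Fi}\|^2\le A_{ii}\le1$, and likewise for $k$. This proves the first claim. The second follows by letting $r\to\infty$. □

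Let $F_t=I_1\cup\dots\cup I_t$. The thresholds $\tau_t$ increase with $t$, so that errors made in earlier stages cannot create fill in later ones.

**Lemma 2.** *If the schedule has at most $T$ stages, then Algorithm 1 is well defined and the following statements hold.*

*i) The output satisfies*

$$(1-\varepsilon)\mathbf A\preceq\mathbf L\mathbf L^\top\preceq(1+\varepsilon)\mathbf A. \tag{8}$$

*ii) Let $j\ge1$ and $F_t\cap P_j=\emptyset$. If $(\widetilde{\mathbf A}_t)_{ik}\ne0$ with $i\ne k$, then an $F_t$-path with at most $\varrho_j$ edges joins $i$ to $k$.*

*Proof.* Let $\mathbf A_t=\mathbf A/F_t$, so that $\lambda\mathbf I\preceq\mathbf A_t\preceq\mathbf I$. Define

$$\varepsilon_t=\frac N\lambda\sum_{s=1}^t\tau_s\le\frac{2N}\lambda\tau_t=\frac\varepsilon2\tau_{t+1}\le\frac\varepsilon2 .$$

We claim that $(1-\varepsilon_t)\mathbf A_t\preceq\widetilde{\mathbf A}_t\preceq(1+\varepsilon_t)\mathbf A_t$. This is clear for $t=0$. Schur complements are monotone and homogeneous, so the claim for $t-1$ implies

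$$(1-\varepsilon_{t-1})\mathbf A_t\preceq\widehat{\mathbf A}_t\preceq(1+\varepsilon_{t-1})\mathbf A_t. \tag{9}$$

The matrix $\mathbf E_t=\widetilde{\mathbf A}_t-\widehat{\mathbf A}_t$ has norm at most $N\tau_t$, which gives the claim for $t$. In particular all pivots are positive. Summing the identities in step 2(a) yields $\mathbf L\mathbf L^\top=\mathbf A+\sum_t\mathbf E_t$. The last sum has norm at most $\lambda\varepsilon/2$, and i) follows.

Statement ii) is immediate for $t=0$. Let $t\ge1$ and suppose that there is no such path. If $j\le\ell$, then (6) and Lemma 1 give $|(\mathbf A_t)_{ik}|\le2e^{-\varrho}\le\tau_t/2$. If $j>\ell$, there is no $F_t$-path at all and the entry is zero. By (9), the corresponding entry of $\widehat{\mathbf A}_t$ differs from it by at most $\varepsilon_{t-1}\le\tau_t/2$. It is therefore deleted in step 2(b). □

### 4.2 Cost of the Elimination

The *front* of a block of stage $t$ is the set of columns in which its rows of $\widetilde{\mathbf A}_{t-1}$ have nonzero entries. If no front meets another block of the same stage, then a block with a front of size $s$ is eliminated in $O(s^\omega)$ operations. Step 2(b) scans the $O(N)$ entries of $\mathbf A$ and the entries created so far. Apart from the construction of the schedule, Algorithm 1 then costs

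$$\widetilde O\Big(N+\sum_{\text{blocks}}|\text{front}|^\omega\Big). \tag{10}$$

Throughout level $j$, the eliminated variables lie outside $S_j\supseteq P_j$ and the remaining ones lie in $S_{j-1}$. Thus Lemma 2 ii) applies with radius $\varrho_j$.

**Lemma 3.** *Under Assumption 3, Algorithm 1 costs*

$$\widetilde O\Big(N+|S_\ell|^\omega+\sum_{j=1}^\ell\ \sum_{Q\text{ of level }j}|S_{j-1}\cap Q|^\omega\Big).$$

*Proof.* A path with at most $\varrho_j$ edges that starts in $Q$ ends in $Q$ or in one of its 26 neighbours, which have other colours. So the blocks of a stage are not coupled, and the front of the block in $Q$ consists of nodes of $S_{j-1}$ in these 27 cubes. The claim follows from (10). □

In the plane, the separators of one level create work for the other levels. The next lemma shows that this feedback costs only a constant factor. Put $b=2^{\omega-1}\in(2,4]$ and

$$W_0=\sum_{j=0}^\ell b^j|P_j|.$$

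**Lemma 4.** *Under Assumption 2, the construction of the schedule ends after $\widetilde O(N)$ operations and gives at most $T$ stages. At its end,*

$$\sum_{j\ge0}b^j|S_j|\le4W_0,\qquad \sum_{V\text{ of level }j}|V\cap S_{j-1}|\le4|S_{j-1}|. \tag{11}$$

*Proof.* Fix a window $U$ of level $j$. Write $w=w_j$ and $s(V)=|V\cap S_{j-1}|$, and consider the potential

$$\Phi=\sum_{V\text{ region of }U}\max\{s(V)-225w,\,0\}.$$

A split in $U$ replaces a region with $s>450w$ by four regions. Each of them has $s_h\le\frac23s+2w$, and $\sum_h s_h\le s+6w$. By (7), the counts of the other regions of $U$ do not change. The decrease of $\Phi$ is at least:

- $225w$, if no $s_h$ exceeds $225w$;
- $s/3-2w$, if exactly one does;
- $225w-6w$, if at least two do.

Thus each split in $U$ lowers $\Phi$ by at least $144w$.

Initially $\Phi\le|U\cap S_{j-1}|$. When a split in another window adds a node of $U$ to $S_{j-1}$, that node lies in one region by (7), so $\Phi$ rises by at most one. Consequently, after any number of splits, at most $|U\cap S_{j-1}|/(144w)$ of them have taken place in $U$.

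Let $z_j$ be the total size of the separators computed at level $j$, with $z_0=0$. A split contributes at most $3w$ to it, and a node lies in at most three windows. Therefore

$$z_j\le|S_{j-1}|/16. \tag{12}$$

Let $W=\sum_j b^j|S_j|$, which is finite after finitely many splits. Since $|S_j|\le\sum_{h\ge j}(|P_h|+z_h)$ and $2<b\le4$, we obtain

$$W\le2\sum_h b^h(|P_h|+z_h)\le2W_0+\frac{2b}{16}W\le2W_0+\frac W2.$$

This proves the first inequality in (11). A cut duplicates only its separator, so the second sum in (11) is at most $3|S_{j-1}|+z_j$. The second inequality now follows from (12).

Since $4^\ell\le4N$, we have $W_0\le\frac{16}3N^2$. Hence $S_j\ne\emptyset$ implies $2^j\le22N^2$. There are thus at most $2\log_2N+6$ levels and at most $T$ stages. The number of splits in each window is bounded, so the construction terminates.

It remains to bound its cost. The counts $s(V)$ are updated as nodes enter the sets $S_j$, and a split of $V$ costs $\widetilde O(|V|)$. The splits of a window form a tree. From parent to child, the number of nodes outside $S_j$ is multiplied by at most $2/3$. Once that number is zero, we have $s(V)=|V|$, and each further split multiplies the size by at most $3/4$. The tree therefore has depth $O(\log N)$. Over all windows of level $j$, the regions at a given depth have total size at most $3N+z_j\le4N$. The total cost is $\widetilde O(N)$. □

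**Lemma 5.** *Under Assumption 2, Algorithm 1 costs $\widetilde O(W_0)$.*

*Proof.* Consider the block defined by a band $Y$ and a region $V$ of level $j$. Let $i$ belong to it, and let $(\widetilde{\mathbf A}_{t-1})_{ik}\ne0$ with $k\ne i$. The path given by Lemma 2 has at most $\varrho_j$ edges, so it stays in the window of $Y$. All its nodes except possibly $k$ lie outside $S_j$. Applying (7) along the path gives $k\in V$. The front is therefore contained in $V\cap S_{j-1}$.

If $k$ is eliminated in the same stage, its band has the parity of $Y$ and lies in the window of $Y$. That band is $Y$, and so $k$ belongs to the same block as $i$. Hence the blocks are not coupled.

No split applies at the end of the construction, so $|V\cap S_{j-1}|\le450w_j$. By (11), the sum in (10) is at most

$$\sum_{j\ge1}(450w_j)^{\omega-1}\,4|S_{j-1}|=\widetilde O\Big(\sum_{j\ge1}b^j|S_{j-1}|\Big)=\widetilde O(W_0).$$

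Since $W_0\ge N$, the proof is complete. □

### 4.3 Choice of the Control Sets

We use the matrix Chernoff bound [23, Theorem 1.1] in the following form. Suppose that independent positive semidefinite matrices of order $N$ have norms at most $\gamma$, and that their sum has expectation $\mathbf I$. Then the sum is at least $\frac12\mathbf I$ with probability at least $1-Ne^{-1/(8\gamma)}$.

**Lemma 6.** *Let $\theta>0$ and $\pi_i=\theta[(\mathbf A+\theta\mathbf I)^{-1}]_{ii}$. Let $P$ contain each $i$ independently with probability $p_i\ge\min\{1,8\Lambda\pi_i\}$. Then, with probability at least $1-Ne^{-\Lambda}$, every $\mathbf x$ that vanishes on $P$ satisfies $\mathbf x^\top\mathbf A\mathbf x\ge\theta\|\mathbf x\|^2$.*

*Proof.* The random matrix

$$\mathbf Y=\mathbf A+\theta\sum_{i\in P}p_i^{-1}\mathbf e_i\mathbf e_i^\top$$

has expectation $\mathbf A+\theta\mathbf I$. Multiply it on both sides by $(\mathbf A+\theta\mathbf I)^{-1/2}$. If $p_i<1$, the $i$-th term then has norm at most $\pi_i/p_i\le1/(8\Lambda)$. The other terms are deterministic and positive semidefinite, and can be divided into pieces obeying the same bound. Hence $\mathbf Y\succeq\frac12(\mathbf A+\theta\mathbf I)$ with the stated probability. If $\mathbf x$ vanishes on $P$, it follows that

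$$\mathbf x^\top\mathbf A\mathbf x=\mathbf x^\top\mathbf Y\mathbf x\ge\tfrac12\mathbf x^\top\mathbf A\mathbf x+\tfrac12\theta\|\mathbf x\|^2. \qquad\square$$

Let $\mathcal Q$ consist of $\mathcal I$ and, when $d=3$, of the node sets of the nonempty cubes of all levels. This family is not random, and $|\mathcal Q|\le\ell N+1$.

**Lemma 7.** *With probability at least $1-\delta$, every call of Algorithm 1 in Algorithm 2 receives control sets for its matrix, and*

$$|P_j\cap Q|\le\Lambda\Big(1+192\,\theta_j\sum_{i\in Q}\big[(\mathbf A+\theta_j\mathbf I)^{-1}\big]_{ii}\Big) \tag{13}$$

*for all $1\le j\le\ell$ and $Q\in\mathcal Q$.*

*Proof.* Suppose that $P_1,\dots,P_{j-1}$ satisfy (6). Completed by empty sets, they are control sets for $\mathbf A+\theta_j\mathbf I$, because $\theta_h\le\theta_j$ for $h\ge j$. Moreover $\mathbf A+\theta_j\mathbf I\preceq\mathbf I$. By (8), the covariance $(\mathbf L\mathbf L^\top)^{-1}$ of $\mathbf L^{-\top}\boldsymbol\xi$ lies between $\frac23$ and $2$ times $(\mathbf A+\theta_j\mathbf I)^{-1}$.

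A chi-square variable with $n$ degrees of freedom lies outside $[n/2,2n]$ with probability at most $2e^{-n/16}$. Let $\pi_i$ be as in Lemma 6 with $\theta=\theta_j$. Except with probability $2Ne^{-\Lambda}$, we obtain $\pi_i/3\le\theta_j\sigma_i\le4\pi_i$ for all $i$, and therefore

$$\min\{1,8\Lambda\pi_i\}\le p_i\le96\Lambda\pi_i.$$

Conditionally on these probabilities, Lemma 6 gives (6) for $P_j$, except with probability $Ne^{-\Lambda}$. Furthermore,

$$\mathbb E\,e^{|P_j\cap Q|}\le\exp\Big(2\sum_{i\in Q}p_i\Big).$$

By Markov's inequality, (13) fails for a given $Q$ with probability at most $e^{-\Lambda}$. Summing over $j$, the total failure probability is at most $\ell(\ell+4)Ne^{-\Lambda}\le5N^3e^{-\Lambda}=\delta$. □

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold, together with Assumption 2 or Assumption 3. With probability at least $1-\delta$, Algorithm 2 uses $\widetilde O(\mathcal W)$ operations and returns a permuted triangular matrix $\mathbf L$ such that*

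$$(1-\varepsilon)\mathbf A\preceq\mathbf L\mathbf L^\top\preceq(1+\varepsilon)\mathbf A.$$

*In particular, with classical matrix arithmetic the cost is $\widetilde O(\operatorname{tr}\mathbf A^{-1})$ for $d=2$ and $\widetilde O\big(\sum_i(\mathbf A^{-1})_{ii}^3\big)$ for $d=3$.*

*Proof.* We work on the event of Lemma 7. The accuracy follows from Lemma 2. There are $\ell+1$ calls of Algorithm 1, and the bounds in Lemmas 3 and 5 are monotone in the sets $P_j$. A triangular solve costs no more than the computation of the factor. It is therefore enough to estimate these bounds for the last call.

Let $d=2$ and $\alpha=(\omega-1)/2\le1$, so that $b^j=\theta_j^{-\alpha}$. For $1\le j\le\ell$ we have $\theta_j\ge1/(4N)$. Hence $\theta_j^{-\alpha}\le4N$ and, for $z\ge0$,

$$\theta_j^{-\alpha}\,\frac{\theta_j}{z+\theta_j}\le(z+\theta_j)^{-\alpha}\le4\,(z+1/N)^{-\alpha}.$$

Sum this over the eigenvalues $z$ of $\mathbf A$ and use (13) with $Q=\mathcal I$. This gives $b^j|P_j|=\widetilde O(N+\mathcal W)$. Thus $W_0=\widetilde O(\mathcal W)$, and Lemma 5 applies.

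Let $d=3$. For $h\le\ell$ we have $\mathbf A+\theta_h\mathbf I\succeq\frac14(\mathbf A+N^{-2/3}\mathbf I)$. Summing (13) over the levels from $j-1$ to $\ell$, we get for a cube $Q$ of level $j\ge2$

$$|S_{j-1}\cap Q|=\widetilde O\Big(1+4^{-j}\sum_{i\in Q}v_i\Big).$$

This also holds for $j=1$, since $v_i\ge2/3$. The cube contains at most $c\varrho^38^j$ nodes, so Hölder's inequality yields

$$\Big(4^{-j}\sum_{i\in Q}v_i\Big)^\omega\le(c\varrho^3)^{\omega-1}\,2^{j(\omega-3)}\sum_{i\in Q}v_i^\omega=\widetilde O\Big(\sum_{i\in Q}v_i^\omega\Big).$$

There are at most $N$ nonempty cubes per level, so each level contributes $\widetilde O(\mathcal W)$ to the bound of Lemma 3. Finally, $|S_\ell|=\widetilde O(1+N^{-2/3}\sum_i v_i)$, and

$$\Big(N^{-2/3}\sum_i v_i\Big)^\omega\le N^{\omega/3-1}\,\mathcal W\le\mathcal W. \qquad\square$$

**Corollary 1.** *Let the network of (1) satisfy Assumption 2 or Assumption 3, and let $\zeta\in(0,1)$. With probability at least $1-\delta$, a direction $\mathbf d$ with*

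$$\|\mathbf g+(\mathbf J^\top\mathbf J+\mu\mathbf I)\mathbf d\|\le\zeta\|\mathbf g\| \tag{14}$$

*can be computed in $\widetilde O(m+\mathcal W)$ operations, with $\varepsilon=\zeta\sqrt\lambda/2$. If $\mathbf g\ne0$, it is a descent direction. If $\mathbf J$ has full column rank, the cost is at most $\widetilde O(m+\sum_i\mathrm{VIF}_i)$ for $d=2$ and $\widetilde O(m+\sum_i\mathrm{VIF}_i^3)$ for $d=3$.*

*Proof.* Apply Theorem 1 to the matrix (3). Let $\widetilde{\mathbf M}=2q\,\mathbf D^{1/2}\mathbf L\mathbf L^\top\mathbf D^{1/2}$ and $\mathbf d=-\widetilde{\mathbf M}^{-1}\mathbf g$. This is a descent direction because $\widetilde{\mathbf M}\succ0$. By (8),

$$\|\mathbf M^{-1/2}(\mathbf g+\mathbf M\mathbf d)\|\le2\varepsilon\|\mathbf M^{-1/2}\mathbf g\|.$$

The condition number of $\mathbf M$ is at most $1/\lambda$, which gives (14). The last claim follows from (5). □

**Remark 4.1.** Condition (14) is the inexactness condition of [14, (42)]. Its tolerance can now be prescribed independently of the coupling and of the damping, and both $\zeta$ and $\mu$ affect the bound only through logarithms. One can therefore meet the vanishing tolerances required by the local convergence theory of inexact LM methods [8].

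## 5 Network Adjustment and Sharpness of the Bounds

### 5.1 Networks with Arbitrary Additional Observations

Adding observations cannot increase a variance. It is thus enough that some part of the observations determines the network well, while the others may be of any type.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a fixed bounded Lipschitz polygon or polyhedron. Suppose that the current positions of the points are the vertices of a simplicial mesh of $n\Omega$, whose simplices have diameter at most $1$ and contain a ball of fixed radius. Suppose that the length of each mesh edge is observed, with a weight bounded below. Any further residuals are allowed, provided that each involves points at mutual distance $O(1)$ and that the columns of $\mathbf J$ have norm $O(1)$.

**Corollary 2.** *For such a network and every $\mu>0$, we have $v_i=O(\log N)$ if $d=2$ and $v_i=O(1)$ if $d=3$. A step satisfying (14) costs $\widetilde O(m+N)$ operations.*

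*Proof.* After a change of the unit of length, Assumption 2 or Assumption 3 holds. Also, $N$ is of order $n^d$. If $\mu\ge1$, the spectrum of $\mathbf A$ is bounded away from zero and there is nothing to prove. Otherwise the entries of $\mathbf D$ are bounded above and below, so

$$v_i\le C\max_{\mathbf u\ne0}\frac{u_i^2}{\|\mathbf J\mathbf u\|^2+n^{-2}\|\mathbf u\|^2}.$$

Identify $\mathbf u$ with a piecewise linear vector field $u$, and let $e(u)$ be its symmetric gradient. On each simplex, the linearized edge lengths determine $e(u)$, with constants depending only on the shape bound. The denominator is therefore at least a constant times $\|e(u)\|_{L^2}^2+n^{-2}\|u\|_{L^2}^2$. By Korn's second inequality on $\Omega$, it is at least a constant times

$$\mathcal E=\|\nabla u\|_{L^2}^2+n^{-2}\|u\|_{L^2}^2.$$

For $d=3$, equivalence of norms on a simplex and the Sobolev embedding give $u_i^2\le C\|u\|_{L^6}^2\le C'\mathcal E$. For $d=2$, the discrete Sobolev inequality [6, Section 4.9] gives $u_i^2\le C(1+\log n)\mathcal E$. Corollary 1 completes the proof. □

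With the edge lengths alone, this is a problem of linear elasticity, for which multigrid methods are available. The further residuals may destroy all spectral equivalence with an elliptic operator, and we know of no earlier nearly linear bound in this generality.

### 5.2 Influence of the Exponents and of the Dimension

An accurate triangular factor gives an accurate determinant, and accurate determinants detect triangles in graphs [19]. We realize this reduction by networks with small variances.

**Theorem 2.** *Let $d\in\{2,3,4\}$ and let $H$ be a graph with $n$ nodes. In $O(n^2)$ operations one can build two matrices $\mathbf A_\pm$ of order $N=O(n^2)$, on a network in $\mathbb R^d$ with edges of length at most $1$ in the maximum norm and with bounded density. They satisfy Assumption 1 with $\lambda=n^{-O(1)}$. For some $\varepsilon=n^{-O(1)}$, permuted triangular factors satisfying (8) for both matrices decide in $O(N)$ operations whether $H$ has a triangle. Moreover:*

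*i) for $d=2$, $\operatorname{tr}\mathbf A_\pm^{-\alpha}=O(n^{1+2\alpha})$ for every fixed $\alpha>1/2$;*

*ii) for $d=3$, $(\mathbf A_\pm^{-1})_{ii}=O(n^{1/3}\log n)$ for all $i$;*

*iii) for $d=4$, $(\mathbf A_\pm^{-1})_{ii}=O(\log n)$ for all $i$.*

*Proof.* By taking three copies of the node set, we may assume that $H$ is tripartite with $n$ nodes per class. To each node we assign a *net*, that is, a connected graph of degree at most $4$ on $O(n)$ points of $\mathbb Z^d$. Two nets of different classes will share a point, and each point will lie in at most six nets. Let $\Gamma\ge1$ bound the effective resistance between any two points of a net. We use the standard fact that a rectangular grid with sides of order $a$ has effective resistances $O(\log a)$.

For $d=2$, the three classes are the paths $x=u$, $y=u$ and $x+y=u$ in $[-n,n]^2$, for $u=1,\dots,n$. Here $\Gamma=2n$.

For $d=4$, carry out the same construction with $\lceil\sqrt n\rceil$ in place of $n$, and take the Cartesian products of two paths of the same class. Here $\Gamma=O(\log n)$.

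For $d=3$, take an odd $h=O(n^{1/3})$ with $h\ge3$ and $h^3\ge n$. The numbers $h_1=h$, $h_2=h+1$, $h_3=h+2$ are pairwise coprime. Let $a=(h+2)^2$. A net of class $k$ is specified by $z\in\{1,\dots,a\}$ and a residue modulo $h_k$. It consists of the points of $\{1,\dots,a\}^3$ whose $k$-th coordinate is $z$ and which have another coordinate with that residue. There are at least $n$ such nets per class, and nets of different classes meet by the Chinese remainder theorem. Each net is a grid with sides of order $h$, whose edges are subdivided into $h_k$ parts, together with pendant paths of length less than $h_k$. Thus it has $O(h^3)$ points, and $\Gamma=O(h\log h)$.

Give each net its own variable at each of its points. If the net of $u$ has $n_u$ points and Laplacian $\Delta_u$, set

$$B_u=\Delta_u+(2\Gamma n_u)^{-1}I.$$

Then $B_u^{-1}=2\Gamma\,\mathbf 1\mathbf 1^\top+E_u$ with $0\preceq E_u\preceq\Delta_u^+$. By convexity,

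$$(\Delta_u^+)_{ii}\le\frac1{n_u}\sum_k(e_i-e_k)^\top\Delta_u^+(e_i-e_k)\le\Gamma.$$

So all entries of $B_u^{-1}$ lie in $[\Gamma,3\Gamma]$.

Let $\mathbf B$ be block diagonal with blocks $B_u$. For each edge of $H$, choose a common point of the two nets and link their variables at that point. Let $\mathbf C$ be the adjacency matrix of these links. Then $\|\mathbf B\|\le9$ and $\|\mathbf C\|\le5$. The matrix $\mathbf X=\mathbf B^{-1/2}\mathbf C\mathbf B^{-1/2}$ has norm at most $\beta=10\Gamma N$. Define

$$s=\frac1{N\beta^5},\qquad \mathbf A_\pm=\frac{\mathbf B\pm s\mathbf C}{20}.$$

These matrices satisfy Assumption 1, and $\mathbf A_\pm\succeq\mathbf B/40$. This gives ii) and iii). For $d=2$, the $k$-th smallest eigenvalue of $B_u$ is at least a constant times $k^2/n^2$, which gives i).

Expanding the logarithm, we obtain

$$\ln\frac{\det\mathbf A_+}{\det\mathbf A_-}=2s\operatorname{tr}\mathbf X+\frac23s^3\operatorname{tr}\mathbf X^3+\vartheta,\qquad|\vartheta|\le N(s\beta)^5=s^4. \tag{15}$$

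Links join different nets, so $\operatorname{tr}\mathbf X=\operatorname{tr}(\mathbf B^{-1}\mathbf C)=0$. The nonzero terms of $\operatorname{tr}\mathbf X^3=\operatorname{tr}(\mathbf B^{-1}\mathbf C)^3$ correspond to the closed walks of length three in $H$, and each is at least $\Gamma^3\ge1$. Hence (15) is at most $s^4$ if $H$ has no triangle, and at least $3s^3$ otherwise.

Factors of accuracy $\varepsilon=s^3/(8N)$ determine (15), through their diagonal entries, with an error of at most $4N\varepsilon=s^3/2$. This separates the two cases. □

**Remark 5.1.** Theorem 2 has three consequences for algorithms that produce factors as in Theorem 1.

- In the plane, a cost $\widetilde O(\operatorname{tr}\mathbf A^{-\alpha})$ with $\alpha<(\omega-1)/2$ would detect triangles with an exponent below $\omega$.
- In space, a cost $\widetilde O(\sum_i v_i^p)$ with $p<3$ would detect triangles in $\widetilde O(n^{2+p/3})$ operations. To our knowledge, an exponent below $3$ has been reached only through fast matrix multiplication.
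- In four dimensions, a cost $\widetilde O(\sum_i(\mathbf A^{-1})_{ii}^p)$ for any fixed $p$ would detect triangles in $\widetilde O(n^2)$ operations.

These statements concern factorization. They give no lower bound for a single linear system.

## 6 Conclusions

For nearly separable problems in the plane and in space, statistical precision implies low computational cost. The LM matrix can be factorized in $O(\log^2N)$ stages of independent block eliminations, with total work bounded by a moment of the variances. The coupling that is discarded can be made arbitrarily small, so no large damping is needed to compensate for it.

The bound is not nearly linear for poorly determined networks, such as long unsupported traverses. We have not optimized the constants or the logarithmic factors, and we have not analysed rounding errors or tested the method numerically. It also remains open whether a single LM system can be solved with a weaker dependence on the variances than a factorization requires.
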